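\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Impulsive Solution of Time-Invariant Irregular Stochastic LQ Control with Nonnegative Cost and Zero or Definite Terminal Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic singular linear-quadratic (LQ) problems are solved by admitting impulses as controls. This paper proves the corresponding theorem for It\^o systems with state- and control-dependent noise, constant coefficients and a nonnegative running cost. The horizon is either finite, with a zero or positive definite terminal weight, or infinite, provided that every initial state has a control of finite cost. No rank or range condition is imposed on the system or the running cost.

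We introduce a class of impulsive controls, obtained from square-integrable processes by differentiation, multiplication by noncommuting white noises, and solution of linear state equations. For every initial state this class contains an optimal control. Its cost equals the infimum over ordinary controls, it is the limit of a minimizing sequence, and it is computed from one Riccati equation with an invertible control weight. Examples show that square-integrable random distributions do not suffice, that the usual white noise calculus can give a wrong optimal cost, and that existence can fail for a terminal weight of rank one.
\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control is well understood when the Riccati equation determines the controller. For It\^o systems this happens when the effective control weight is positive definite \cite{CLZ,KT}, and more generally under a range condition \cite{RMZ}. A problem that violates the range condition is called irregular. Its infimum need not be attained by any square-integrable controller.

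For deterministic time-invariant systems with nonnegative cost, the difficulty was removed by enlarging the class of controllers. After earlier work on state-space transformations \cite{Goh,CA}, Hautus and Silverman \cite{HS} and Willems, Kitap\c{c}i and Silverman \cite{WKS} constructed optimal controllers among distributions by reduction to a regular problem. Singular problems with additive noise go back to Ho \cite{Ho}.

For multiplicative noise, the general theory has asked when a square-integrable optimum exists. The perturbation approach adds $\varepsilon|u|^2$ to the running cost, and the perturbed controllers converge in mean square exactly when the problem is solvable \cite{SLY,WSY}. Zhang, Yang and Meng \cite{ZYM} recently represented the value, attained or not, by a Riccati equation with a compensating measure. When it is not attained, they show that the norms of the perturbed controllers diverge. An enlargement of the controls by one integration appears in a trade execution model \cite{AKU}. We are not aware of a counterpart of \cite{HS,WKS} for general multiplicative noise.

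Our starting point is the paper of Zhang and Xu \cite{ZX}. They show that a deterministic irregular problem is solvable for arbitrary initial values exactly when two tasks can be performed together. The controller must minimize a regular cost, in which the terminal weight $H$ is changed to $H+P_1(T)$, and it must achieve $P_1(T)x(T)=0$. For It\^o systems they prove sufficiency under further assumptions; see also \cite{ZX17}. This leaves open what the solution is when an ordinary controller cannot perform these tasks.

We answer that question for constant coefficients and a nonnegative running cost. The horizon may be finite with $H>0$ or $H=0$, or infinite if every initial state has a control of finite cost. Theorem \ref{main} shows that an optimal impulsive controller then always exists, and that admitting such controllers does not lower the infimum. It describes all optimal controllers through one regular Riccati equation. For $H>0$ it also gives $P_1(T)$ explicitly and shows that the terminal constraint can always be met.

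The main difficulty is the choice of the class. The singular part of an optimal controller may fill the whole time interval and may be the square of white noise. Yet the usual calculus for such objects can produce a cost below the true infimum. We use instead a duality with solutions of linear It\^o equations, in which white noises do not commute. For singular nonzero $H$ we obtain a convergence result under a structural condition (Theorem \ref{conv}), and we show that existence can fail in general (Theorem \ref{counter}).

Several tools are borrowed. Our reduction combines Goh's transformation \cite{Goh} with the output-nulling subspaces of \cite{HS,WKS}, whose stochastic versions occur in approximate controllability \cite{BQT,Gor}. States are defined by transposition, as in \cite{LZ}. For ordinary trajectories, the estimate in Lemma \ref{reg}(ii) is dual to a recent null controllability theorem of L\"u and Wang \cite{LW}. We need a version with smooth gains, and prove it by prescribed-time backstepping in the spirit of \cite{LK}.

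Section II states the problem and defines impulsive controllers. Section III gives the solution, Section IV treats singular terminal weights, and Section V concludes. The longer proofs of lemmas are in the Appendix.

Notation: $M'$ is the transpose of $M$, and $|\cdot|$ is the Euclidean norm. The process $(w_1,\dots,w_d)$ is a standard Brownian motion with augmented filtration $\FF_t$, and $w_0(t)=t$. The space of square-integrable progressively measurable processes on $(s,t)$ is $L^2(s,t)$, and $\|f\|^2=E\int_0^T|f|^2dt$. Smooth functions are deterministic and $C^\infty$. The constants $c,N$ may change from line to line. Spaces of dimension zero are allowed.

\section{Irregular stochastic LQ control and impulsive controllers}

Consider the system $\Sigma$ given by
\begin{equation}\label{sys}
dx=\sum_{i=0}^d(A_ix+B_iu)\,dw_i,\qquad x(0)=x_0,\qquad z=Cx+Du,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and all matrices are constant. We write $\xi=(x,u)$. The cost is
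\begin{equation}\label{cost}
J(x_0;u)=\|z\|^2+E\,x'(T)Hx(T),\qquad H\ge0 .
\end{equation}
Every nonnegative quadratic running cost has this form. For $x'Qx+u'Ru$, take $z=(Q^{1/2}x,R^{1/2}u)$. A controller is \emph{ordinary} if it lies in $L^2(0,t)$ for every finite $t\le T$. Let $V(x_0)$ be the infimum of \eqref{cost} over ordinary controllers.

\begin{problem}
Enlarge the class of ordinary controllers so that, for every $x_0$, the infimum is still $V(x_0)$ and is attained. Find the optimal controllers.
\end{problem}

We solve it under the following assumption.

\begin{assumption}\label{ass}
One of these holds:
\begin{itemize}
\item[(a)] $T<\infty$ and $H>0$;
\item[(b)] $T<\infty$ and $H=0$;
\item[(c)] $T=\infty$, $H=0$, and $V(x_0)<\infty$ for every $x_0$.
\end{itemize}
\end{assumption}

\subsection{Why do the familiar classes fail?}

Distributions in time with values in $L^2(\Omega)$ are too few.

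\begin{example}\label{ex1}
Let $T<\infty$, $Q=H=I$, $R=0$, $x_0=(0,0,1)$ and
\[
dx_1=u_1dt+x_3dw_1,\qquad dx_2=u_2dt+u_1dw_1,\qquad dx_3=0 .
\]
We shall see that $V(x_0)=T+1$. Hence $\|x_1\|,\|x_2\|\to0$ along every minimizing sequence. Let $\phi\ne0$ be smooth with compact support in $(0,T)$. Then $\|\phi u_1\|\to\infty$. Otherwise, by the equation for $\phi x_1$, a weak limit $g$ of a subsequence of $\phi u_1$ would satisfy $\int_0^tg\,ds+\int_0^t\phi\,dw_1\equiv0$, which is impossible. Therefore
\[
\int_0^T\phi u_2\,dt=-\int_0^T\dot\phi x_2\,dt-\int_0^T\phi u_1\,dw_1
\]
is unbounded in $L^2(\Omega)$ along every minimizing sequence.
\end{example}

White noise calculus \cite{HOUZ} is large enough for this example, but it can change the infimum.

\begin{example}\label{ex2}
Let $T<\infty$, $d=2$, $n=m=3$, $A_i=0$, $z=0$, $B_0=H=I$, and define $B_1,B_2$ by
\[
G(\theta)=\theta_1B_1+\theta_2B_2=\begin{bmatrix}0&\theta_1&0\\ \theta_2&0&\theta_1\\0&-\theta_2&0\end{bmatrix}.
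\]
Since $\ker B_1\cap\ker B_2=0$, Lemma \ref{reg}(i) below gives $V(x_0)>0$ for $x_0\neq0$. In white noise calculus the state equation is read with Wick products. Its $S$-transform is $\dot x=[I+G(\theta(t))]u$, with $\theta$ an arbitrary smooth function. As $G(\theta)^3=0$, the adapted control with $S$-transform
\[
-T^{-1}\big[I-G(\theta(t))+G(\theta(t))^2\big]x_0
\]
gives $x(t)=(1-t/T)x_0$ and has cost zero.
\end{example}

\subsection{What is an impulsive controller?}

The $S$-transform tests a process against scalar stochastic exponentials. We use matrix ones as well. Let $\II$ be $[0,T]$ or $[0,T)$. Unless stated otherwise, we take $[0,T]$ if $H\ne0$ and $[0,T)$ if $H=0$.

A \emph{test} is a process $\psi=\alpha X$, where
\begin{equation}\label{X}
dX=\sum_{i=0}^dF_i(t)X\,dw_i .
\end{equation}
Here $X$ has any finite dimension, $X(0)$ is deterministic, the matrices $\alpha,F_i$ are smooth on $\II$, and $\alpha$ has compact support in $\II$. Tests need not vanish at $0$. We put $\psi(T)=0$ if $T\notin\II$. Tests form a vector space, and
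\[
d\psi=\sum_{i=0}^d\nabla_i\psi\,dw_i,\qquad \nabla_0\psi=(\dot\alpha+\alpha F_0)X,\qquad \nabla_i\psi=\alpha F_iX\quad(i\ge1).
\]
The $\nabla_i\psi$ are again tests. They depend only on $\psi$, by uniqueness of the It\^o decomposition.

\begin{lemma}\label{tests}
\begin{itemize}
\item[(i)] For $t\in\II$, the tests that vanish after $t$ are dense in $L^2(0,t)$. If $T\in\II$, the values $\psi(T)$ are dense in $L^2(\FF_T)$.
\item[(ii)] Let $dp=\sum_{i\ge0}(G_ip+f_i)dw_i$, where $p(0)$ is deterministic, the $f_i$ are tests, and the $G_i$ are smooth on $[0,t]\subset\II$. Then $\beta p$ is a test for every smooth $\beta$ on $\II$ supported in $[0,t]$.
\item[(iii)] For constant square matrices $M=(M_0,\dots,M_d)$ and a test $f$, there is a unique test $p=\RR_Mf$ such that
\[
\nabla_0p+M_0p+\sum_{i\ge1}M_i\nabla_ip=-f,\qquad p(T)=0 .
\]
If $f$ vanishes after $t$, so does $p$.
\end{itemize}
\end{lemma}
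\begin{proof} See Appendix \ref{app1}. \end{proof}

An \emph{It\^o operator} is a finite sum of finite compositions of constant matrices and operators $\nabla_i$ and $\RR_M$.

\begin{definition}
An \emph{impulsive process} is a linear functional $u$ on tests with the following property. For each $t\in\II$ there is an It\^o operator $W$ such that
\begin{equation}\label{order}
|\ip{u}{\psi}|\le\|W\psi\|\qquad\text{for all tests vanishing after }t .
\end{equation}
We say that $u_k\to u$ \emph{on tests} if $\ip{u_k}{\psi}\to\ip{u}{\psi}$ for every test $\psi$.
\end{definition}

For $d=0$ these are Schwartz distributions. A locally square-integrable process on $\II$ is identified with $\psi\mapsto E\int u'\psi\,dt$. If $u$ is impulsive and $W$ is an It\^o operator, then $\psi\mapsto\ip{u}{W\psi}$ is impulsive. In particular we define the derivative and the product with white noise by
\[
\ip{\partial u}{\psi}=-\ip{u}{\nabla_0\psi},\qquad \ip{\dot w_iu}{\psi}=\ip{u}{\nabla_i\psi}\quad(i\ge1).
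\]
The $\dot w_i$ do not commute: for $\psi=\int w_1dw_2$ on $[0,T]$ we have $\nabla_1\nabla_2\psi=1$ and $\nabla_2\nabla_1\psi=0$. By the Riesz theorem, \eqref{order} says that locally $\ip u\psi=\ip U{W\psi}$ for a square-integrable $U$. So the class contains only what these operations generate from ordinary processes.

It\^o's formula gives $E|\psi(s)|^2\le c(\|\psi\|^2+\sum_i\|\nabla_i\psi\|^2)$. Hence, for a vector $a$ and for $b\in L^2(\FF_T)$, the formulas
\[
\ip{a\delta_0}{\psi}=a'\psi(0),\qquad \ip{b\delta_T}{\psi}=E\,b'\psi(T)
\]
define impulsive processes.

To define the state, put
\[
\mathcal A\psi=\nabla_0\psi+A_0'\psi+\sum_{i\ge1}A_i'\nabla_i\psi,\qquad
\mathcal B\psi=B_0'\psi+\sum_{i\ge1}B_i'\nabla_i\psi,
\]
\[
\Delta(\psi)=x_0'\psi(0)+\ip{x}{\mathcal A\psi}+\ip{u}{\mathcal B\psi}.
\]
For ordinary solutions of \eqref{sys}, It\^o's formula says that $\Delta(\psi)=E\,x'(T)\psi(T)$. The \emph{state} of an impulsive controller $u$ is the impulsive process $x$ for which $\Delta(\psi)=0$ whenever $\psi(T)=0$. By Lemma \ref{tests}(iii) it exists and is unique, namely
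\begin{equation}\label{state}
\ip xf=x_0'(\RR_Mf)(0)+\ip{u}{\mathcal B\RR_Mf},\qquad M=(A_0',\dots,A_d').
\end{equation}

The cost of $u$ is $\|z\|^2+E|\zeta|^2$ if $z=Cx+Du$ lies in $L^2(0,T)$ and there is $\zeta\in L^2(\FF_T)$ with $\Delta(H^{1/2}\psi)=E\,\zeta'\psi(T)$ for all tests. We take $\zeta=0$ when $H=0$. In all other cases the cost is $+\infty$. For ordinary controllers these definitions give the usual state and cost.

A \emph{trajectory} of $\Sigma$ is an impulsive pair $\xi=(x,u)$, together with $x(T)\in L^2(\FF_T)$, such that
\begin{equation}\label{traj}
\partial x=A_0x+B_0u+\sum_{i\ge1}\dot w_i(A_ix+B_iu)+x_0\delta_0-x(T)\delta_T .
\end{equation}
This is the identity $\Delta(\psi)=E\,x'(T)\psi(T)$ for all tests. When $T\notin\II$, terminal values are omitted here and below. Under Assumption \ref{ass}, every controller of finite cost gives a trajectory, with $x(T)=H^{-1/2}\zeta$ in case (a).

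\section{Impulsive optimal control with irregular performance}

\subsection{Preliminaries on the reduction of the system}

We simplify $\Sigma$ by three kinds of steps. For the first two, suppose that some $v_0\ne0$ satisfies $Dv_0=0$ and $B_iv_0=0$ for all $i\ge1$. Choose coordinates $u=(\tilde u,v)$ in which $v_0=(0,1)$.

\emph{Step 1.} If $B_0v_0=0$, then $v$ has no effect. Delete it.

\emph{Step 2.} If $B_0v_0\ne0$, choose coordinates $x=(y,a)$ in which $B_0v_0=(0,1)$. Then $v$ occurs only in the equation
\begin{equation}\label{goh}
da=v\,dt+\sum_{i=0}^d\ell_i\,dw_i ,
\end{equation}
where the $\ell_i$ are linear forms in $(y,\tilde u,a)$. Delete this equation. The new state is $y$ and the new control is $(\tilde u,a)$.

Call a subspace $\mathcal V$ \emph{output-nulling} if for each $x\in\mathcal V$ there is $u$ with $Cx+Du=0$ and $A_ix+B_iu\in\mathcal V$ for all $i\ge0$. The largest one is found in at most $n$ iterations, starting from $\mathbb R^n$ and keeping at each iteration the vectors for which such a $u$ exists.

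\emph{Step 3} (allowed only when $T\notin\II$). If $\mathcal V\ne0$ is output-nulling, choose coordinates $x=(y,a)$ with $\mathcal V=\{y=0\}$. Choose a matrix $K$ such that $u=Ka$ serves for $x=(0,a)$, and put $\tilde u=u-Ka$. Then $z$ and the equation for $y$ involve only $(y,\tilde u)$. The new state is $y$ and the new control is $\tilde u$.

Each step lowers $n+m$. We continue, in any order, until no allowed step applies. The result is a system $\hat\Sigma$, with matrices $\hat A_i,\hat B_i,\hat C,\hat D$ and the same output $z$, such that
\begin{equation}\label{rank}
\ker\hat D\cap\ker\hat B_1\cap\dots\cap\ker\hat B_d=0 .
\end{equation}
When $T\notin\II$, it also has no nonzero output-nulling subspace. Its variables are
\[
\hat x=\pi x,\qquad \hat\xi=(\hat x,\hat u)=L\xi,
\]
with constant surjective matrices $\pi,L$ satisfying $\pi[A_i\ B_i]=[\hat A_i\ \hat B_i]L$. We collect the controls deleted by Step 1 in a vector $\Lambda\xi$.

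\begin{lemma}\label{lift}
Fix $x_0$. The map $\xi\mapsto(L\xi,\Lambda\xi,x(T))$ is a bijection from the trajectories of $\Sigma$ starting at $x_0$ onto the triples $(\hat\xi,\lambda,b)$ in which $\hat\xi$ is a trajectory of $\hat\Sigma$ starting at $\pi x_0$, $\lambda$ is any impulsive process, and $b\in L^2(\FF_T)$ satisfies $\pi b=\hat x(T)$. Its inverse is
\begin{equation}\label{inv}
\ip\xi\psi=\ip{(\hat\xi,\ \lambda,\ x_0\delta_0,\ b\delta_T)}{W_0\psi},
\end{equation}
where $W_0$ is an It\^o operator determined by the reduction.
\end{lemma}

\begin{proof}
It suffices to treat one step. Step 1 is clear. In Step 2, the deleted component of \eqref{traj} reads
\begin{equation}\label{back}
v=\partial a-\ell_0-\sum_{i\ge1}\dot w_i\ell_i-a_0\delta_0+a(T)\delta_T .
\end{equation}
It determines $v$ and restricts neither $(y,\tilde u,a)$ nor $a(T)$. In Step 3, the deleted component is a state equation for $a$ with input $(y,\tilde u)$. It has exactly one solution, given by a formula of the form \eqref{state}.
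\end{proof}

For ordinary controllers the correspondence holds approximately.

\begin{lemma}\label{approx}
Let $s<t<\infty$ and $x(s)\in L^2(\FF_s)$. Let $\hat\xi$ be an ordinary trajectory of $\hat\Sigma$ on $[s,t]$ starting at $\pi x(s)$. There are ordinary trajectories $\xi_k$ of $\Sigma$ starting at $x(s)$ such that $L\xi_k\to\hat\xi$ and $\Lambda\xi_k\to0$ in $L^2(s,t)$, and hence $\pi x_k(t)\to\hat x(t)$ in mean square.

If Step 3 was not used, one can also arrange $x_k(t)\to b$ for any $b\in L^2(\FF_t)$ with $\pi b=\hat x(t)$. The same statements hold for a partial reduction.
\end{lemma}
\begin{proof} See Appendix \ref{app2}. \end{proof}

The next lemma is the central one. It says that the reduced system has no impulses of finite cost, which rules out the behavior in Example \ref{ex2}.

\begin{lemma}\label{reg}
Let $\hat\Sigma$ satisfy \eqref{rank}, and let $\hat\xi$ be a trajectory with $z\in L^2(0,T)$.
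\begin{itemize}
\item[(i)] If $\II=[0,T]$, then $\hat\xi$ is ordinary and
\[
|\hat x_0|^2+\|\hat\xi\|^2\le c\big(\|z\|^2+E|\hat x(T)|^2\big),
\]
where $c$ stays bounded when $T$ is bounded.
\item[(ii)] If $\II=[0,T)$ and $\hat\Sigma$ has no nonzero output-nulling subspace, then $\hat\xi$ is locally square-integrable, and for each $t<T$,
\[
|\hat x_0|^2+E\int_0^t|\hat\xi|^2ds\le c_t\|z\|^2 .
\]
\end{itemize}
The constants do not depend on the trajectory.
\end{lemma}
\begin{proof} See Appendix \ref{app3}. \end{proof}

The Riccati equation of $\hat\Sigma$ is
\begin{align}
0&=\dot{\hat P}+\hat A_0'\hat P+\hat P\hat A_0+\sum_{i\ge1}\hat A_i'\hat P\hat A_i+\hat C'\hat C-\Gamma'\Upsilon^{-1}\Gamma,\label{ric}\\
\Upsilon&=\hat D'\hat D+\sum_{i\ge1}\hat B_i'\hat P\hat B_i,\qquad
\Gamma=\hat B_0'\hat P+\sum_{i\ge1}\hat B_i'\hat P\hat A_i+\hat D'\hat C.\nonumber
\end{align}
By \eqref{rank}, $\Upsilon>0$ whenever $\hat P>0$. Write $\PP(s;G)$ for the solution with terminal value $G>0$, evaluated $s$ time units before the end. In case (a) put
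\begin{equation}\label{P1}
\hat H=(\pi H^{-1}\pi')^{-1},\qquad P_1(T)=\pi'\hat H\pi-H .
\end{equation}
In cases (b) and (c) put $\hat H=0$ and $P_1(T)=0$. Let $\hat J=\|z\|^2+E\,\hat x'(T)\hat H\hat x(T)$.

\begin{lemma}\label{riccati}
In cases (a), (b) and (c) of Assumption \ref{ass}, respectively, the formulas
\[
\hat P(t)=\PP(T-t;\hat H),\qquad \hat P(t)=\lim_{\varepsilon\downarrow0}\PP(T-t;\varepsilon I),\qquad
\hat P(t)\equiv\lim_{s\to\infty}\lim_{\varepsilon\downarrow0}\PP(s;\varepsilon I)
\]
define a positive definite solution of \eqref{ric} on $\II$. Among the locally square-integrable trajectories of $\hat\Sigma$ starting at $\hat x_0$, the minimum of $\hat J$ is $\hat x_0'\hat P(0)\hat x_0$. The only minimizer is the trajectory $\hat\xi^*$ generated by
\begin{equation}\label{fb}
\hat u=-\Upsilon^{-1}\Gamma\hat x .
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app4}. \end{proof}

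\subsection{Solution to the impulsive control problem}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the following hold for every $x_0$, with $\hat x_0=\pi x_0$.
\begin{enumerate}
\item The cost attains its minimum over impulsive controllers, and
\[
\min_{u\ \mathrm{impulsive}}J(x_0;u)=V(x_0)=x_0'\pi'\hat P(0)\pi x_0 .
\]
\item A trajectory is optimal if and only if $L\xi=\hat\xi^*$ and, in case (a), $P_1(T)x(T)=0$. For each impulsive process $\lambda$ there is exactly one optimal controller with $\Lambda\xi=\lambda$. Let $u^*$ be the one with $\lambda=0$.
\item There are ordinary controllers $u_k$ such that
\begin{equation}\label{minseq}
J(x_0;u_k)+\|\Lambda\xi_k\|^2\to V(x_0),
\end{equation}
and every such sequence converges to $u^*$ on tests.
\end{enumerate}
In particular, the optimal controller is unique if and only if Step 1 does not occur. In that case every minimizing sequence converges to it on tests.
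\end{theorem}

\begin{proof}
Put $V_0=\hat x_0'\hat P(0)\hat x_0$. We first solve the impulsive problem and then compare it with the ordinary one.

In case (a), $-H^{-1/2}P_1(T)H^{-1/2}$ is the orthogonal projection onto $\ker(\pi H^{-1/2})$. Hence $P_1(T)\le0$, and the equations $\pi b=\hat x(T)$, $P_1(T)b=0$ have the unique solution
\begin{equation}\label{b}
b=H^{-1}\pi'\hat H\hat x(T).
\end{equation}
Let $u$ be impulsive with finite cost. By Lemmas \ref{lift} and \ref{reg}, $L\xi$ is a locally square-integrable trajectory of $\hat\Sigma$. Lemma \ref{riccati} gives
\[
J(x_0;u)=\hat J-E\,x'(T)P_1(T)x(T)\ge V_0,
\]
with equality exactly under the conditions in 2). By Lemma \ref{lift} and \eqref{b}, for each $\lambda$ exactly one trajectory satisfies these conditions and $\Lambda\xi=\lambda$. Different $\lambda$ give different controllers, because $u$ determines $\xi$. This proves 2) and shows that the impulsive minimum is $V_0$. In particular $V(x_0)\ge V_0$.

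Next we find ordinary controllers with $J+\|\Lambda\xi\|^2$ arbitrarily close to $V_0$. In case (a), apply Lemma \ref{approx} to $\hat\xi^*$ with the target \eqref{b}. In case (b), apply it to the optimal trajectory of $\hat\Sigma$ for the terminal weight $\varepsilon I$, whose cost tends to $V_0$ as $\varepsilon\downarrow0$.

In case (c), put $P=\pi'\hat P\pi$ and fix $\varepsilon>0$. Suppose that the controller has been chosen on $[0,j]$. Apply Lemma \ref{approx} on $[j,j+1]$ to the trajectory generated by \eqref{fb} from $\pi x(j)$. By the completion of squares \eqref{square}, we can continue the controller so that
\[
E\int_j^{j+1}\big(|z|^2+|\Lambda\xi|^2\big)dt+E\,x'(j+1)Px(j+1)\le E\,x'(j)Px(j)+\varepsilon2^{-j}.
\]
Summing over $j\ge0$ gives $J+\|\Lambda\xi\|^2\le V_0+2\varepsilon$. This proves 1) and the existence of a sequence satisfying \eqref{minseq}.

Finally, take any such sequence. The pairs $(z,H^{1/2}x(T))$ of finite cost form an affine set, and $u^*$ gives its element of least norm. Therefore
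\[
J(0;u_k-u^*)=J(x_0;u_k)-V_0\to0 .
\]
By Lemma \ref{reg}, $L\xi_k\to\hat\xi^*$ in $L^2(0,t)$ for every $t\in\II$. Also $\Lambda\xi_k\to0$, and in case (a) $x_k(T)\to x^*(T)$ in mean square. Formula \eqref{inv} now gives $u_k\to u^*$ on tests.
\end{proof}

\begin{remark}
In case (a), the two conditions in 2) correspond to the two tasks of \cite{ZX}. The first minimizes the cost with terminal weight $H+P_1(T)=\pi'\hat H\pi$, which is regular in the variables of $\hat\Sigma$. The second is the terminal constraint. An impulsive controller can always perform both.

The theorem also identifies the limit in the perturbation approach. In cases (a) and (b), the minimizers of $J+\varepsilon\|u\|^2$ form a minimizing family as $\varepsilon\downarrow0$. If Step 1 does not occur, they converge to $u^*$ on tests, even when their norms diverge.
\end{remark}

The optimal controller is obtained by undoing the steps.

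\begin{corollary}
Under Assumption \ref{ass}, $u^*$ is the control component of \eqref{inv} with $\hat\xi=\hat\xi^*$, $\lambda=0$ and, in case (a), $b$ as in \eqref{b}. In case (a) it is a polynomial of degree at most $n$ in $\partial,\dot w_1,\dots,\dot w_d$, with constant matrix coefficients, applied to $(\hat\xi^*,x_0\delta_0,b\delta_T)$.
\end{corollary}
\begin{proof}
The first assertion was shown above. In case (a), Step 3 does not occur and Step 2 occurs at most $n$ times. Each use of \eqref{back} raises the degree by at most one.
\end{proof}

In Example \ref{ex1}, Step 2 applies to $u_2$ and then to $u_1$. The reduced state is $x_3$ and the reduced controls are $x_1,x_2$, whose optimal values are zero. Thus $V(x_0)=T+1$, and the unique optimal controller is
\[
u_1^*=-\dot w_1\mathbf 1,\qquad u_2^*=\dot w_1\dot w_1\mathbf 1,
\]
where $\mathbf 1$ is the constant process. The second component is a square of white noise.

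The same lemmas show that impulsive controllers supply exactly the missing limits of ordinary ones.

\begin{corollary}
Let $T<\infty$ and $\II=[0,T]$. The set of square-integrable pairs $(z,x(T))$ produced from $x_0$ by impulsive controllers is the closure of the set produced by ordinary controllers. In particular, if \eqref{sys} is approximately controllable at time $T$, then impulsive controllers reach every target in $L^2(\FF_T)$ exactly.
\end{corollary}
\begin{proof}
By Lemmas \ref{lift} and \ref{reg}(i), the first set consists of the pairs $(z,b)$ such that $(z,\pi b)$ comes from an ordinary trajectory of $\hat\Sigma$ starting at $\pi x_0$. It is closed, by the estimate in Lemma \ref{reg}(i) applied to differences. The second set is dense in it by Lemma \ref{approx}. For the last assertion take $C=0$ and $D=0$.
\end{proof}

\section{Optimal control with a singular terminal weight}

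For general $H\ge0$, a structural condition still gives convergence before the terminal time.

\begin{theorem}\label{conv}
Let $T<\infty$ and $H\ge0$. Take $\II=[0,T)$, so that all three steps are allowed, and suppose that no Step 1 follows a Step 3. This holds whenever $Cx+Du=0$ implies $x=0$, for instance for a running cost $x'Qx+u'Ru$ with $Q>0$. Then for every $x_0$ there are ordinary controllers satisfying \eqref{minseq}, and all such sequences converge on tests to the same impulsive process on $[0,T)$.
\end{theorem}

\begin{proof}
If $z=0$ implies $x=0$, the same is true after each step, because the changes of variables are surjective. Then Step 3 never occurs.

Under the hypothesis, all of $\Lambda$ belongs to the partial reduction preceding the first Step 3. Given an ordinary trajectory, apply Lemma \ref{approx} to its image in that partial reduction, with $b=x(T)$. This gives ordinary trajectories with almost the same cost and with $\|\Lambda\xi\|$ arbitrarily small. So \eqref{minseq} can be achieved.

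For any such sequence, the outputs $z_k$ are Cauchy by the parallelogram law. By Lemma \ref{reg}(ii), $L\xi_k$ converges in $L^2(0,t)$ for every $t<T$. Formula \eqref{inv} gives convergence on tests to an impulsive process. Interlacing two sequences shows that the limit is the same for all of them.
\end{proof}

The restriction on $H$ in Theorem \ref{main} cannot simply be dropped.

\begin{theorem}\label{counter}
Let $T=1$, $x_0=(0,0,0,1)$, $J=E[x_1(1)-x_4(1)]^2$ and
\[
dx_1=(x_2+u)dt+u\,dw_1,\quad dx_2=x_3dt-2u\,dw_1,\quad dx_3=2u\,dw_1,\quad dx_4=-x_4dw_1 .
\]
Then $V(x_0)=0$, but no impulsive controller on $[0,1]$ has cost zero.
\end{theorem}

\begin{proof}
Put $y=x_1+(1-t)x_2+(1-t)^2x_3/2$. For ordinary controllers,
\[
dy=u\,dt+t^2u\,dw_1,\qquad y(0)=0,\qquad y(1)=x_1(1).
\]
Suppose that an element of $L^2(\FF_1)$ is orthogonal to every reachable $y(1)$. Write it as $p(1)$, where $dp=q\,dw_1$. It\^o's formula gives $p+t^2q=0$. Since $Eq=-p(0)/t^2$ is square-integrable, $p(0)=0$. If the $k$th Wiener chaos component of $p$ vanishes, so does that of $q$, and hence so does the $(k+1)$th component of $p$. Thus $p=0$. The reachable values $y(1)$ are therefore dense, and $V(x_0)=0$.

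Suppose that an impulsive $u$ has cost zero. For smooth $\phi$ with compact support in $(0,1)$, let $p$ be the solution of $dp=t^{-2}(\phi-p)dw_1$ that vanishes near $0$. Its coefficient can be made smooth near $0$ without changing $p$, so $p$ is a test. Put
\[
\psi=\big(1,\ 1-t,\ (1-t)^2/2,\ -1\big)'p .
\]
Since $\Delta(\psi)$ depends only on $\psi(1)=(1,0,0,-1)'p(1)$, zero cost gives $\Delta(\psi)=0$. The state $x_4$ is the ordinary stochastic exponential, and $\nabla_0p=0$. So this identity reads
\[
\ip u\phi=\ip{u}{p+t^2\nabla_1p}=E\,x_4(1)p(1).
\]
The function $r=E\,x_4p$ solves $\dot r=t^{-2}(r-\phi)$ and vanishes near $0$. Hence
\[
\ip u\phi=-\int_0^1t^{-2}e^{1/t-1}\phi(t)\,dt .
\]
Fix a nonzero $\phi\ge0$ supported in $(1/2,1)$ and replace it by $\phi(kt)$. The modulus of the right side is at least $ce^k$. But on deterministic tests \eqref{order} gives $|\ip u\phi|\le c\|\phi\|_{C^N}$, so the left side is $O(k^N)$. This is a contradiction.
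\end{proof}

\section{Conclusions}

For constant coefficients and nonnegative cost, and under Assumption \ref{ass}, every irregular stochastic LQ problem has an optimal impulsive controller whose cost is the ordinary infimum. The controller is obtained from a regular problem by finitely many explicit substitutions. In contrast with the deterministic case, its singular part can be spread over the whole interval, and a singular terminal weight can destroy existence. Time-varying coefficients and indefinite weights, which are allowed in \cite{ZX}, are not treated here.

\appendices

\section{Proof of Lemma \ref{tests}}\label{app1}

(i) Scalar stochastic exponentials with smooth integrands solve \eqref{X}, and a countable family of them is total in $L^2(\FF_s)$ for every $s\le t$. Multiplying them by smooth functions supported in $(0,t)$ gives a total family in $L^2(0,t)$. If $T\in\II$, the exponentials themselves are tests.

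(ii) Write $f_i=\alpha_iX$ with a common $X$. Extend the $G_i$ smoothly from $[0,t]$ to $\II$, which does not change $\beta p$. Then $(p,X)$ solves an equation of the form \eqref{X}.

(iii) For $f=\alpha X$ take $p=\gamma X$, where
\begin{equation}\label{gam}
\dot\gamma+\gamma F_0+M_0\gamma+\sum_{i\ge1}M_i\gamma F_i=-\alpha
\end{equation}
and $\gamma$ vanishes from the end of the support of $\alpha$ onward. Let $d_t\Phi(s,t)=\Phi(s,t)\sum_{i\ge0}M_i\,dw_i$, with $\Phi(s,s)=I$. By It\^o's formula, any test that solves the equation satisfies
\[
p(s)=E\Big[\int_s^T\Phi(s,t)f(t)\,dt\,\Big|\,\FF_s\Big].
\]
This proves uniqueness and the assertion on supports. If $\Psi(t,s)$ is the transition matrix of \eqref{X}, the same calculation applied to $\Phi\gamma\Psi$ gives
\begin{equation}\label{gam2}
\gamma(s)=E\int_s^T\Phi(s,t)\alpha(t)\Psi(t,s)\,dt,
\end{equation}
which is used below. \qed

\section{Proof of Lemma \ref{approx}}\label{app2}

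By a diagonal argument it suffices to treat one step. In Step 1 set $v=0$. In Step 3 use $u=\tilde u+Ka$. Both reproduce the given trajectory exactly.

In Step 2, let $(y,\tilde u,a)$ be the given trajectory. Let $a_s$ and $b_a$ be the last components of $x(s)$ and of the target; take $b_a=0$ if no target is prescribed. With the $\ell_i$ of \eqref{goh} evaluated on this trajectory, put
\[
h(r)=a_s+\sum_{i\ge0}\int_s^r\ell_i\,dw_i .
\]
Consider primitives $\sigma=\int_s^\cdot v\,dr$ with $v\in L^2(s,t)$. The pairs $(\sigma,\sigma(t))$ are dense in $L^2(s,t)\times L^2(\FF_t)$. Indeed, their closure contains $(\kappa1_{[r,t]},0)$ and $(0,\kappa)$ for all $r\in[s,t)$ and $\kappa\in L^2(\FF_r)$, and these pairs are total. We can therefore choose $v_k$ whose primitives satisfy
\[
\sigma_k\to a-h\ \text{ in }L^2(s,t),\qquad \sigma_k(t)\to b_a-h(t)\ \text{ in }L^2(\FF_t).
\]
Let $(y_k,a_k)$ be the state under the controller $(\tilde u,v_k)$. Then $(y_k,a_k-\sigma_k)$ solves a linear It\^o equation with input $(\tilde u,\sigma_k)$. The pair $(y,h)$ solves the same equation, from the same initial value, with input $(\tilde u,a-h)$. Hence $(y_k,a_k-\sigma_k)\to(y,h)$ in mean square, uniformly on $[s,t]$. It follows that $a_k\to a$ in $L^2(s,t)$ and $a_k(t)\to b_a$. \qed

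\section{Proof of Lemma \ref{reg}}\label{app3}

We first construct a feedback. Fix $0<\tau<\infty$. Call a smooth matrix function on $[0,\tau)$ \emph{moderate} if it and each of its derivatives is $O((\tau-t)^{-N})$, where $N$ may depend on the derivative.

\begin{lemma}\label{bs}
Suppose that Steps 1 and 2 reduce a system of the form \eqref{sys}, with zero output, to state dimension zero. For every moderate $\mu\ge0$ there are a moderate feedback $u=K(t)x$ and a moderate $\Pi(t)>0$ with moderate inverse such that the drift of $U=x'\Pi x$ is at most $-\mu U$.
\end{lemma}

\begin{proof}
Use induction on the number of steps. State dimension zero is trivial, and for Step 1 set $v=0$. Suppose that the first step is Step 2. The induction hypothesis, with $\mu+2$ in place of $\mu$, gives feedbacks $\tilde u=K_1y$, $a=K_2y$ and a function $U_1=y'\Pi_1y$ for the new system.

In the original system use $\tilde u=K_1y$ and put $r=a-K_2y$. By \eqref{goh}, for any moderate $\kappa$ there is a moderate feedback $v$ that makes the drift of $r$ equal to $-\kappa r$. Neither the equation for $y$ nor the diffusion of $r$ involves $\kappa$. Since $\Pi_1^{-1}$ is moderate, Young's inequality gives a function $\rho=c(\tau-t)^{-N}$, with $N\ge0$ and independent of $\kappa$, such that
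\[
\operatorname{drift}U_1\le-(\mu+1)U_1+\rho r^2,\qquad
\operatorname{drift}r^2\le-2\kappa r^2+\rho(U_1+r^2).
\]
Put $U=U_1+r^2/\rho$. As $1/\rho$ is nonincreasing,
\[
\operatorname{drift}U\le-\mu U_1+(\rho^2+\rho-2\kappa)r^2/\rho .
\]
Take $2\kappa=\rho^2+\rho+\mu$. The change of variables $(y,a)\mapsto(y,r)$ and its inverse are moderate, so $\Pi$ and $\Pi^{-1}$ are moderate.
\end{proof}

For $\mu=(\tau-t)^{-2}$, the closed-loop transition matrix satisfies
\[
E|\Psi(t,s)|^2\le c\,(\tau-t)^{-N}(\tau-s)^{-N}\exp\Big(\frac1{\tau-s}-\frac1{\tau-t}\Big),\qquad s\le t<\tau .
\]
Since $a^je^{b-a}\le c_j(1+b^j)$ for $a\ge b\ge0$, for every $j$ there are $c,N$ such that
\begin{equation}\label{decay}
(\tau-t)^{-j}E|\Psi(t,s)|^2\le c\,(\tau-s)^{-N},\qquad s\le t<\tau .
\end{equation}

We now prove Lemma \ref{reg}, omitting hats. For a test $(f,g)$ consider the dual system
\begin{align}
dp&=\Big(f-A_0'p-\sum_{i\ge1}A_i'q_i-C'\eta\Big)dt+\sum_{i\ge1}q_i\,dw_i,\label{dual}\\
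g&=B_0'p+\sum_{i\ge1}B_i'q_i+D'\eta .\label{constr}
\end{align}
By \eqref{rank}, the solutions of \eqref{constr} are $(q,\eta)=S_0(g-B_0'p)+S_1\nu$, with constant matrices $S_0,S_1$ and arbitrary $\nu$. Thus \eqref{dual} is a forward equation with control $\nu$. We take $p(0)$ deterministic and $\nu$ a smooth linear feedback of $p$.

Let $\chi$ be smooth, with compact support in the part of $\II$ where the feedback is defined. Suppose that $\chi=1$ at $0$ and on the support of $(f,g)$. By Lemma \ref{tests}(ii), $\chi p$ and $\chi\eta$ are tests. Moreover
\[
\mathcal A(\chi p)=f-C'\chi\eta+\dot\chi p,\qquad \mathcal B(\chi p)=g-D'\chi\eta .
\]
Consequently
\begin{equation}\label{ident}
x_0'p(0)+\ip\xi{(f,g)}=\ip z{\chi\eta}+\Delta(\chi p)-\ip x{\dot\chi p}.
\end{equation}

\emph{Proof of (i).} Take $\nu=0$ and $\chi=1$. The right side of \eqref{ident} is $\ip z\eta+E\,x'(T)p(T)$. The usual estimate for linear It\^o equations gives
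\[
\|\eta\|^2+E|p(T)|^2\le c\big(|p(0)|^2+\|(f,g)\|^2\big),
\]
with $c$ bounded for bounded $T$. Lemma \ref{tests}(i) and the Riesz theorem show that $\xi$ is square-integrable and satisfies the stated bound. By uniqueness of the state it is an ordinary trajectory.

\emph{Proof of (ii).} We first check that Lemma \ref{bs} applies to the dual system with $f=g=0$. Reduce that system, with zero output, by Steps 1 and 2 as far as possible. Let $\mathcal S$ be the kernel of the projection onto its reduced state.

Suppose that $(p,q,\eta)$ satisfies \eqref{constr} with $g=0$, and that $p$ and all $q_i$ lie in $\mathcal S$. Then the reduced state and all reduced diffusion coefficients vanish. By \eqref{rank} for that reduced system, its control vanishes too, and hence so does its drift. This means that
\[
A_0'p+\sum_{i\ge1}A_i'q_i+C'\eta\in\mathcal S .
\]
Fix a vector $\bar x\in\mathcal S^\perp$. On the space of all $(p,q,\eta)$ with $p,q_i\in\mathcal S$, the functional $\bar x'(A_0'p+\sum A_i'q_i+C'\eta)$ therefore vanishes on the kernel of $B_0'p+\sum B_i'q_i+D'\eta$. So there is a vector $\bar u$ such that
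\[
(A_0\bar x+B_0\bar u)'p+\sum_{i\ge1}(A_i\bar x+B_i\bar u)'q_i+(C\bar x+D\bar u)'\eta=0
\]
on that whole space. Thus $\mathcal S^\perp$ is output-nulling. By hypothesis it is zero, so the reduced state of the dual system has dimension zero.

Now fix $t<\tau<T$ and let $\nu$ be the feedback of Lemma \ref{bs}, chosen so that \eqref{decay} holds. Let $(f,g)$ vanish after $t$. The coefficients are bounded on $[0,t]$, and \eqref{decay} applies on $[t,\tau)$. Hence
\begin{equation}\label{eta}
E\int_0^\tau|\eta|^2ds\le c_t\big(|p(0)|^2+\|(f,g)\|^2\big).
\end{equation}
Choose a smooth $\chi_*$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For large $k$, use $\chi_k(s)=\chi_*(k(\tau-s))$ in \eqref{ident}. Here $\Delta(\chi_kp)=0$. We claim that
\begin{equation}\label{claim}
\|W(\dot\chi_kp)\|\to0\qquad\text{for every It\^o operator }W .
\end{equation}

To prove this, write $(f,g)=\alpha Y$, where $Y$ solves an equation of the form \eqref{X} and $\alpha$ vanishes near $\tau$. Put $X(s)=(p(s),e^{-1/(\tau-s)}Y(s))$. On $[0,\tau)$ this process solves a homogeneous linear equation with moderate coefficients. Its transition matrix satisfies \eqref{decay}: near $\tau$ it is block diagonal and both blocks satisfy \eqref{decay}, while away from $\tau$ the coefficients are bounded.

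Call a sequence of tests $\alpha_kX$ \emph{negligible} if each $\alpha_k$ has compact support in $[0,\tau)$ and, for every $j\ge0$,
\[
|\alpha_k^{(j)}(s)|\le k^{-1}c_j(\tau-s)^{-N_j}
\]
with constants independent of $k$. The sequence $\dot\chi_kp$ is negligible, because $|\chi_k^{(j+1)}|\le c_jk^{j+1}$ and $k\le2/(\tau-s)$ on the support of $\dot\chi_k$.

Sums, constant matrices and the $\nabla_i$ preserve negligibility, since the coefficients of $X$ are moderate. So does $\RR_M$. Indeed, write $\RR_M(\alpha_kX)=\gamma_kX$. The bound for $\gamma_k$ follows from \eqref{gam2}, the Cauchy--Schwarz inequality and \eqref{decay}. The bounds for its derivatives then follow inductively from \eqref{gam}. Finally, a negligible sequence tends to zero in norm, by \eqref{decay}. This proves \eqref{claim}.

By \eqref{order} for $x$ on $[0,\tau]$ and by \eqref{claim}, $\ip x{\dot\chi_kp}\to0$. Thus \eqref{ident} becomes
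\[
x_0'p(0)+\ip\xi{(f,g)}=E\int_0^\tau z'\eta\,ds .
\]
Now \eqref{eta}, Lemma \ref{tests}(i) and the Riesz theorem give (ii). \qed

\section{Proof of Lemma \ref{riccati}}\label{app4}

Let $\hat P>0$ solve \eqref{ric} on $[s,t]$. For every ordinary trajectory on this interval, completion of squares gives
\begin{equation}\label{square}
E\int_s^t|z|^2dr+E\,(\hat x'\hat P\hat x)(t)=E\,(\hat x'\hat P\hat x)(s)+E\int_s^t\big|\Upsilon^{1/2}(\hat u+\Upsilon^{-1}\Gamma\hat x)\big|^2dr .
\end{equation}
So, as long as $\PP(s;G)$ exists and is positive definite, it is the value matrix for horizon $s$ and terminal weight $G>0$. For bounded $s$ it is bounded above by the cost of the zero controller, and below by a positive multiple of $I$, by Lemma \ref{reg}(i). It therefore stays in a compact subset of the positive definite cone, and exists for all $s\ge0$. Together with \eqref{square}, this proves case (a).

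In cases (b) and (c), let $\PP(s;0)$ be the decreasing limit of $\PP(s;\varepsilon I)$ as $\varepsilon\downarrow0$. Interchanging two infima shows that it is the value matrix for horizon $s$ without terminal cost. It is thus nondecreasing in $s$. It is positive definite for $s>0$, by Lemma \ref{reg}(ii) on $[0,s)$. Continuous dependence on initial data gives
\[
\PP(s+r;0)=\PP(r;\PP(s;0)),\qquad s>0,\ r\ge0 .
\]
Hence $\PP(\cdot\,;0)$ is smooth on $(0,\infty)$ and solves the Riccati equation in reversed time.

In case (c), $\PP(s;0)$ is bounded in $s$, because $V$ is finite and $\pi$ is surjective. Its limit is positive definite. Being the limit of a solution of an autonomous equation, it is an equilibrium.

In both cases, every locally square-integrable trajectory satisfies
\[
\hat J\ge\sup_{0<s<T}\hat x_0'\PP(s;0)\hat x_0=\hat x_0'\hat P(0)\hat x_0 .
\]
For the feedback \eqref{fb}, the reverse inequality follows from \eqref{square} on $[0,t]$ as $t\uparrow T$. Two minimizers have the same output by the parallelogram law, so their difference vanishes by Lemma \ref{reg}(ii). \qed

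\begin{thebibliography}{99}

\bibitem{AKU} J. Ackermann, T. Kruse, M. Urusov, Reducing Obizhaeva--Wang-type trade execution problems to LQ stochastic control problems, \emph{Finance and Stochastics}, 28: 813--863, 2024.

\bibitem{RMZ} M. Ait Rami, J. B. Moore, X. Y. Zhou, Indefinite stochastic linear quadratic control and generalized differential Riccati equation, \emph{SIAM J. Control Optim.}, 40(4): 1296--1311, 2001.

\bibitem{BQT} R. Buckdahn, M. Quincampoix, G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential Equations and Applications}, Lecture Notes in Pure and Applied Mathematics 245, Chapman \& Hall, 2006.

\bibitem{CLZ} S. Chen, X. Li, X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.}, 36(5): 1685--1702, 1998.

\bibitem{CA} D. J. Clements, B. D. O. Anderson, \emph{Singular Optimal Control: The Linear-Quadratic Problem}, Springer, 1978.

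\bibitem{Goh} B. S. Goh, The second variation for the singular Bolza problem, \emph{SIAM J. Control}, 4(2): 309--325, 1966.

\bibitem{Gor} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Acad. Sci. Paris, Ser. I}, 346: 183--188, 2008.

\bibitem{HS} M. L. J. Hautus, L. M. Silverman, System structure and singular control, \emph{Linear Algebra Appl.}, 50: 369--402, 1983.

\bibitem{Ho} Y. C. Ho, Linear stochastic singular control problems, \emph{J. Optim. Theory Appl.}, 9(1): 24--31, 1972.

\bibitem{HOUZ} H. Holden, B. {\O}ksendal, J. Ub{\o}e, T. Zhang, \emph{Stochastic Partial Differential Equations: A Modeling, White Noise Functional Approach}, Birkh\"auser, 1996.

\bibitem{KT} M. Kohlmann, S. Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.}, 42(3): 1118--1142, 2003.

\bibitem{LK} W. Li, M. Krstic, Stochastic nonlinear prescribed-time stabilization and inverse optimality, \emph{IEEE Trans. Autom. Control}, 67(3): 1179--1193, 2022.

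\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975, 2026.

\bibitem{LZ} Q. L\"u, X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.}, 54(5): 2274--2308, 2016.

\bibitem{WSY} H. Wang, J. Sun, J. Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, arXiv:1806.05215, 2018.

\bibitem{WKS} J. C. Willems, A. Kitap\c{c}i, L. M. Silverman, Singular optimal control: a geometric approach, \emph{SIAM J. Control Optim.}, 24(2): 323--337, 1986.

\bibitem{ZYM} F. Zhang, Z. Yang, Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354, 2026.

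\bibitem{ZX17} H. Zhang, J. Xu, On irregular linear quadratic control: stochastic case, arXiv:1712.08866, 2017.

\bibitem{ZX} H. Zhang, J. Xu, The difference and unity of irregular LQ control and standard LQ control and its solution, arXiv preprint, January 2020.

\end{thebibliography}
\end{document}
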